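\documentclass[10pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Fqqq}{\mathbb{F}_{q^3}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\slope}{\operatorname{slope}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Decoding a Two-Dimensional Reed-Solomon Code Against Deletions by Reading Slopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Con, Shpilka and Tamo constructed $[n,2]$ Reed-Solomon (RS) codes, over fields of odd characteristic and size $\Theta(n^3)$, that correct $n-3$ deletions. Singhvi showed that these codes can be decoded from that many deletions with $\cO(n)$ field operations. We give a short, self-contained proof of his theorem. The evaluation points lie on a parabola. Two homogeneous linear equations determine the leading coefficient of the message up to a scalar from the base field, and this is enough to read off the slopes of the chords between three surviving points. The slopes determine the points. The proof solves no nonlinear equation and does not assume that the code corrects deletions.
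\end{abstract}

\section{Introduction}
A deletion removes a symbol from a word without marking the place where it stood, and an insertion adds a symbol at an unknown place. Codes for such insertion and deletion (ins-del) errors go back to Levenshtein~\cite{levenshtein}, and DNA storage has renewed the interest in them~\cite{heckel}. Linear codes are subject to the following limit, which we quote only for context.

\begin{theorem}[Half-Singleton bound~\cite{cghl}]
For $n\ge 2k-1$, no linear code of length $n$ and dimension $k$ corrects more than $n-2k+1$ ins-del errors.
\end{theorem}

Suitably chosen Reed-Solomon (RS) codes~\cite{rs} meet this bound~\cite{cst23}.

\begin{definition}[Reed-Solomon codes]
Fix distinct elements $\alpha_1,\dots,\alpha_n$ of a finite field $\F$, and let $k\le n$. The $[n,k]$ RS code with these \emph{evaluation points} consists of the words $(f(\alpha_1),\dots,f(\alpha_n))$, where the \emph{message} $f\in\F[X]$ has degree less than $k$.
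\end{definition}

For $k=2$, decoding up to the bound means recovering $f$ from three of its values without being told where they were taken. Throughout, running time is the number of field operations, including tests for equality.

\paragraph*{\textbf{Scope of this work}}
We give a new proof of the following result of Singhvi~\cite[Theorem 2]{singhvi}, for the same codes that he considers.

\begin{theorem}[Informal]\label{thm:informal}
For every $n\ge3$, one can deterministically construct an $[n,2]$ RS code over a field of size $\Theta(n^3)$ that is decodable from up to $n-3$ deletions in time $\cO(n)$.
\end{theorem}

The proof in~\cite{singhvi} tries to cancel the message. It forms a ratio of differences of received symbols, and it derives from the algebraic condition of~\cite{cst23,cst24} that this ratio determines the three positions. It then expands the ratio into three quadratic equations in three unknowns, solves them, and discards a spurious solution.

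We look first for the leading coefficient of the message. Finding it up to a scalar from the base field is a \emph{linear} problem, and the unknown scalar is harmless because scaling does not change slopes. The algebraic condition, the injectivity lemma and the quadratic system all drop out. What remains is the identity~\eqref{eq:chord} and the one-line Lemma~\ref{lem:plane}.

\paragraph*{\textbf{Outline}}
Section~\ref{sec:related} discusses earlier work and the ideas we take from it. Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:decoder} contains the decoder and its proof, followed by a separate check of the particular formulas used in~\cite{singhvi}. Section~\ref{sec:conclusion} concludes.

\section{Related Works}\label{sec:related}
\subsection{Constructions of RS Codes against Ins-del Errors}
Con, Shpilka and Tamo~\cite{cst23} gave a determinantal condition under which an RS code meets the half-Singleton bound, and showed that for $k=2$ the field must have size $\Omega(n^3)$. In~\cite{cst24} they gave two constructions of matching size and verified the condition by analyzing polynomial equations in six unknowns. The factorization~\eqref{eq:chord} is implicit in that analysis. Con~\cite{con} proved that these codes also tolerate a permutation of the symbols. Qiu, Zhu, Li and Ling~\cite{qzll} used cross-ratios to obtain a different code with this property, of length $q+1$ over $\Fqqq$.

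\subsection{Decoding Algorithms}
The closest work is Singhvi's~\cite{singhvi}, which to our knowledge contains the only previous proof of Theorem~\ref{thm:informal}. We keep his plan of locating the surviving points in constant time and then interpolating. One of our three slopes also occurs, up to sign, as his auxiliary quantity $\theta$. Zhang, Sun, Zhang and Ge~\cite{zszg} use his decoder as a subroutine to correct a permutation followed by $n-3$ ins-del errors in average linear time. For arbitrary $[n,2]$ RS codes meeting the bound, deletions can be decoded in time $\cO(n^3)$~\cite{singhvi,fkz}, and ins-del errors in time $\cO(n^5)$~\cite{fkz}.

We also borrow a device from the Welch-Berlekamp decoder for substitution errors~\cite{wb}: take any nonzero solution of a homogeneous linear system, and show that it serves as well as the intended one.

\section{Notations and Preliminaries}\label{sec:prelim}
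Let $q$ be a prime power and let $\gamma$ be a root of an irreducible cubic over $\Fq$, so that $1,\gamma,\gamma^2$ is a basis of $\Fqqq$ over $\Fq$. Elements of $\Fqqq$ are stored by their coordinates in this basis. An arithmetic operation in $\Fqqq$ then costs $\cO(1)$ operations in $\Fq$. We call the elements of $\Fq$ \emph{scalars}.

\begin{definition}
Let $V\triangleq\Fq+\Fq\gamma$ be the plane of elements whose $\gamma^2$-coordinate is zero. For scalars $a\neq0$ and $b$, put $\slope(a+b\gamma)\triangleq b/a$.
\end{definition}

\begin{lemma}\label{lem:plane}
If $w\in V$ and $w\gamma\in V$, then $w$ is a scalar.
\end{lemma}
\begin{proof}
Write $w=a+b\gamma$ with $a,b\in\Fq$. Then $w\gamma=a\gamma+b\gamma^2$ lies in $V$ only if $b=0$.
\end{proof}

\section{The Decoding Algorithm}\label{sec:decoder}
We work with the following code. The original construction takes $\cA\subseteq\Fq^*$, but we will not need to exclude $0$.

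\begin{construction}[{\cite[Proposition 2.3]{cst24}}]\label{con:code}
Let $q$ be odd, and let $\cA=\{\delta_1,\dots,\delta_n\}\subseteq\Fq$ have $n\ge 3$ elements, listed in any order. Put
\[
\alpha(x)\triangleq x+x^2\gamma\qquad(x\in\Fq).
\]
Let $\cC$ be the $[n,2]$ RS code over $\Fqqq$ with the distinct evaluation points $\alpha_i=\alpha(\delta_i)$.
\end{construction}

\subsection{Linear-Time Decoding by Slopes}
The evaluation points lie on a parabola in the plane $V$, and the chord from $\alpha(x)$ to $\alpha(x')$ has slope $x+x'$. The message $f(X)=m_1+m_2X$ translates the parabola, which does not affect its chords, and multiplies it by $m_2$, which may move the chords out of $V$. The decoder multiplies the received chords by any $h\ne0$ that brings them back into $V$, and then reads their slopes.

\begin{algorithm}[H]
\caption{Slope Decoder}\label{alg:slope}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
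\SetKwInOut{Output}{Output}
\Input{Symbols $y_1,y_2,y_3$ from three distinct, unknown positions of a codeword of $\cC$}
\Output{The codeword}
If $y_1=y_2$, return $(y_1,\dots,y_1)$.\;
Find any nonzero $h\in\Fqqq$ such that $h(y_1-y_2)\in V$ and $h(y_1-y_3)\in V$.\;
Set $s_{ij}=\slope\bigl(h(y_i-y_j)\bigr)$ for $1\le i<j\le3$.\;
Set $z_1=(s_{12}+s_{13}-s_{23})/2$ and $z_2=s_{12}-z_1$.\;
Find the polynomial $g$ of degree at most $1$ with $g(\alpha(z_1))=y_1$ and $g(\alpha(z_2))=y_2$.\;
Return $(g(\alpha_1),\dots,g(\alpha_n))$.\;
\end{algorithm}

\begin{theorem}[Formal]\label{thm:formal}
Let $\cC$ be any code given by Construction~\ref{con:code}. From the symbols of a codeword at any three distinct, unknown positions, in any order, Algorithm~\ref{alg:slope} finds the message with $\cO(1)$ operations in $\Fq$ and outputs the codeword with $\cO(n)$ operations in $\Fq$. In particular, it corrects up to $n-3$ deletions when run on the first three received symbols.
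\end{theorem}

\begin{proof}
Let $f(X)=m_1+m_2X$ be the message. Write $y_i=f(\alpha(x_i))$, where $x_1,x_2,x_3\in\cA$ are distinct. Then
\begin{equation}\label{eq:chord}
y_i-y_j=m_2\,(x_i-x_j)\bigl(1+(x_i+x_j)\gamma\bigr).
\end{equation}
Hence $y_1=y_2$ exactly when $m_2=0$, and in that case line~1 returns the right word. Assume now that $m_2\ne0$.

By~\eqref{eq:chord}, line~2 has the solution $1/m_2$. Let $h$ be any nonzero solution, and put $w=hm_2\neq0$. Dividing the two conditions of line~2 by the scalars $x_1-x_2$ and $x_1-x_3$ gives
\[
w+(x_1+x_2)\,w\gamma\in V,\qquad w+(x_1+x_3)\,w\gamma\in V.
\]
The difference of these elements is $(x_2-x_3)w\gamma$. So $w\gamma\in V$, and then also $w\in V$. By Lemma~\ref{lem:plane}, $w$ is a scalar.

By~\eqref{eq:chord} again, $h(y_i-y_j)$ is now a nonzero scalar multiple of $1+(x_i+x_j)\gamma$. Its slope is therefore defined, and
\[
s_{ij}=x_i+x_j .
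\]
Since $q$ is odd, line~4 gives $z_1=x_1$ and $z_2=x_2$. Thus $g$ agrees with $f$ at two distinct points, and $g=f$.

Line~2 asks that two $\gamma^2$-coordinates vanish. These are two homogeneous linear equations over $\Fq$ in the three coordinates of $h$. Hence lines~1--5 take $\cO(1)$ operations, and line~6 takes $\cO(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:informal}]
Let $q$ be the least prime greater than $n$. It is odd, and $q\le 2n$ by Bertrand's postulate, so $n^3<q^3\le8n^3$. The map $x\mapsto x^3-x$ on $\Fq$ sends both $0$ and $1$ to $0$, so it misses some value $e$, which we find by listing its values. The cubic $X^3-X-e$ has no root in $\Fq$ and is therefore irreducible. Let $\gamma$ be its root, take $\cA=\{1,\dots,n\}$, and apply Theorem~\ref{thm:formal}.
\end{proof}

\begin{example}
Take $q=5$, $\gamma^3=\gamma+2$, $\cA=\{1,2,3,4\}$ and $f(X)=1+\gamma X$. Deleting the third symbol leaves
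\[
y_1=1+\gamma+\gamma^2,\qquad y_2=1+2\gamma+4\gamma^2,\qquad y_3=1+4\gamma+\gamma^2.
\]
One solution of line~2 is $h=\gamma^2-1$. It sends $y_1-y_2$, $y_1-y_3$ and $y_2-y_3$ to $3+4\gamma$, $4$ and $1+\gamma$. The slopes are $3$, $0$ and $1$, which give $z_1=1$ and $z_2=2$.
\end{example}

\begin{remark}
The statement in~\cite{singhvi} speaks of ``$n-3$ received symbols'', whereas the algorithm there treats $n-3$ deletions, that is, three received symbols. Theorem~\ref{thm:formal} applies whenever at least three symbols are received. It thus covers the intended statement, and also the literal one for $n\ge6$.
\end{remark}

\subsection{The Closed-Form Decoder}
The proof of Theorems~\ref{thm:informal} and~\ref{thm:formal} is complete. Since the formal statement in~\cite{singhvi} names a specific algorithm, we add that its correctness also follows from~\eqref{eq:chord} and Lemma~\ref{lem:plane}.

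Keep the notation above and assume $m_2\neq0$. (For a constant codeword the ratio below is undefined, and the test in our line~1 is needed.) Algorithm~2 of~\cite{singhvi} computes
\[
\beta=\frac{y_1-y_2}{y_2-y_3}=a\gamma^2+b\gamma+c,\qquad \beta\gamma=r\gamma^2+s\gamma+t,\qquad \theta=\frac ar .
\]
It then evaluates three formulas for $x_1,x_2,x_3$, looks up the corresponding positions, and interpolates. With the abbreviation $\lambda=c-t\theta$, its formulas are the following.

\begin{proposition}
For a nonconstant codeword of $\cC$, we have $r\neq0$, $\lambda(1+\lambda)\ne0$, and
\[
x_2=\frac{b-\theta(s+\lambda^2)}{2\lambda(1+\lambda)},\qquad x_3=-x_2-\theta,\qquad x_1=(1+2\lambda)x_2+\theta\lambda .
\]
\end{proposition}

\begin{proof}
Put $u=x_1+x_2$, $v=x_2+x_3$ and $\mu=(x_1-x_2)/(x_2-x_3)$. Since the $x_i$ are distinct, $u\ne v$ and $\mu\notin\{0,-1\}$. By~\eqref{eq:chord}, $\beta(1+v\gamma)=\mu(1+u\gamma)$, which in coordinates reads
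\[
a+vr=0,\qquad b+vs=\mu u,\qquad c+vt=\mu .
\]
If $r=0$, then $a=0$, so $\beta$ is a scalar by Lemma~\ref{lem:plane}. Comparing slopes then gives $u=v$, a contradiction. Hence $r\neq 0$, and the three equations say that $\theta=-v$, $b-\theta s=\mu u$ and $\lambda=\mu$.

The definition of $\mu$ now becomes $u-2x_2=\lambda(2x_2-v)$. Therefore
\[
2\lambda(1+\lambda)x_2=\lambda u+\lambda^2v=b-\theta(s+\lambda^2).
\]
The other two formulas are $x_3=v-x_2$ and $x_1=x_2+\lambda(2x_2-v)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have reproved that the codes of Construction~\ref{con:code} can be decoded from $n-3$ deletions with $\cO(n)$ field operations. The argument uses one factorization and one fact about the plane $V$, and it shows at the same time that these codes correct that many deletions. Two questions are left untouched.
\begin{enumerate}
\item \textbf{Insertions.} Algorithm~\ref{alg:slope} needs three genuine symbols. Can the average linear time of~\cite{zszg} for $n-3$ ins-del errors be made deterministic and worst-case?
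\item \textbf{Higher Dimension.} For $k>2$, are there evaluation points in a small field for which a linear system reveals enough of the message to locate $2k-1$ surviving symbols?
\end{enumerate}

\end{document}
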